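\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Fock}{\mathcal F}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Tay}{\mathcal T}
\newcommand{\Harm}{\mathcal Y}
\newcommand{\Num}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Span}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Collapse of Spectral Landmarks:\\ Rigidity of the Taylor Space\\
and a Critical Bandwidth for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

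\begin{document}
\maketitle

\begin{abstract}
Spectral landmarks are points $z_1,\dots,z_s$ whose kernel translates are best
aligned with the leading $s$-dimensional eigenspace of a kernel. Schreiber
proposed this criterion and found numerically that its minimizers on the circle
and the sphere are evenly spaced. We prove that for a wide Gaussian kernel and
landmarks in $\R^d$, $d\ge2$, the optimal landmarks \emph{collapse} instead.
(i) Let $s=\binom{M+d}{d}$ and let the data distribution be centrally symmetric,
sub-Gaussian and nondegenerate. Above a finite bandwidth the problem has no
minimizer, and along every minimizing sequence all $s$ landmarks converge to one
point. Free landmarks also collapse for uniform data on a sphere.
(ii) For Gaussian data of variance $\sigma^2$ in the plane there is a sharp
transition at the bandwidth $2\sigma\sqrt s+O(\sigma)$. In every other fixed
dimension we determine the onset of collapse within an asymptotic factor
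$\sqrt2$. In high dimension the median-heuristic bandwidth already produces
collapse for all $M\le c\sqrt d$.
(iii) For planar data and for product distributions, a parity obstruction drives
a positive fraction of the landmarks to the center for typical $s$. In the plane,
for all $s$ outside a set of density zero, no minimizer exists at large
bandwidth. The main tool is a global rigidity inequality for
derivative-invariant subspaces of Fock space.
\end{abstract}

\tableofcontents

\section{Introduction}

The Nystr\"om method compresses a kernel by projecting onto the span $U_Z$ of
its translates at a few landmarks $Z$ \cite{WilliamsSeeger}. When the purpose is
kernel principal component analysis or a spectral embedding, one wants $U_Z$ to
reproduce the leading eigenspace $V_s$. Schreiber \cite{Schreiber} turned this
requirement into a selection rule: minimize the sum $F(Z)$ of the squared sines
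of the principal angles between the two spaces, by gradient descent on the
landmark coordinates.

The central finding of \cite{Schreiber} is that this rule produces evenly spaced
landmarks. The optimizer returns regular polygons on $\Sph^1$ and Platonic solids
on $\Sph^2$, and the finding is supported by an upper bound that is smallest at
minimal cubature rules. In these experiments the landmarks are constrained to the
sphere. The objective and the algorithm, however, are defined for any data and
for landmarks anywhere in $\R^d$. It therefore matters whether even spacing is a
property of the objective itself.

We show that it is not. Take $s=\binom{M+d}{d}$ landmarks in dimension $d\ge2$,
and data that are uniform on a ball or a cube, or Gaussian, or more generally
symmetric and nondegenerate. Above a \emph{finite} bandwidth, every configuration
is strictly worse than the \emph{Taylor space} spanned by the derivatives of the
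kernel of order at most $M$ at the center. This space is a limit of landmark
spaces. Hence the infimum of $F$ is not attained, and all landmarks merge along
every minimizing sequence (Theorem~\ref{thm:collapse}). The circle and sphere
data of \cite{Schreiber} behave in the same way once the constraint is removed.
With $N$ samples in place of the distribution, the optimal landmarks lie within
$O(N^{-1/2})$ of the center (Corollary~\ref{cor:data}).

Our second result says how wide the kernel must be when the data are
$N(0,\sigma^2I)$ (Theorem~\ref{thm:critical}). In the plane, the Taylor space is
globally optimal at every bandwidth $\ell\ge(2\sqrt s+C)\sigma$ and at no
bandwidth $\ell\le(2\sqrt s-C)\sigma$. Below the transition it is improved by
detaching a regular $(2M+1)$-gon from the cluster. In high dimension the usual
choice $\ell\asymp\sigma\sqrt d$ lies in the collapsed phase for all
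$M\le c\sqrt d$.

Finally, we remove the restriction on $s$ (Theorem~\ref{thm:general}). For planar
data and for product distributions, near-optimal configurations become centrally
symmetric as $\ell\to\infty$. They must also reproduce the imbalance between the
even and the odd eigenfunctions in $V_s$, and only a cluster at the center can do
so. In the plane the cluster holds, on average over large $s$, at least a third
of the landmarks.

The results have a common mechanism. Symmetry of the data allows $V_s$ to differ
from the Taylor space only through couplings between polynomial degrees of equal
parity. To first order, a landmark space in dimension $d\ge2$ can differ from it
only through a coupling between \emph{adjacent} degrees. Separating the landmarks
therefore rotates $U_Z$ in a direction orthogonal to the one that is needed.
Section~\ref{sec:rigidity} turns this observation into an inequality valid for
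all configurations.

\section{Background and Related work}

The closest work is \cite{Schreiber}, whose results concern bounds for $F$ and
its critical points. Coalescing points have been seen numerically for other
criteria. Crary and Stormann \cite{CraryStormann} report ``twin points'' in
designs that appear to minimize the integrated prediction error of a Gaussian
kernel, and note that their evidence falls short of a proof. Bauer, van der Wilk
and Rasmussen \cite{Bauer} describe clumping of inducing inputs in the FITC
approximation, where a duplicate is in effect discarded. In the collapse studied
here no landmark is wasted, since each contributes a derivative.

Wide kernels have mostly been studied in the flat limit $\ell\to\infty$ with the
points held fixed \cite{DriscollFornberg}. Barthelm\'e and Usevich
\cite{BarthelmeUsevich} determine the limiting spectra of kernel matrices, and
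Lemma~\ref{lem:flat} is a quantitative operator version of their grouping of
eigenvalues by degree. For quadrature in one dimension, optimized nodes tend to
Gauss nodes \cite{KarvonenSarkka} and so remain distinct. Limits of spans of
exponentials are the subject of de Boor and Ron \cite{deBoorRon}, and the Taylor
space has been used as an explicit feature map \cite{Cotter}.

Two classical ideas lie behind our proofs. Derivative-invariant spaces correspond
to polynomial ideals, and hence to points of a Hilbert scheme. The infinitesimal
form of our rigidity inequality is the known fact that, in at least two
variables, the tangent space at a power of the maximal ideal lies in degree $-1$;
see \cite{Huibregtse} for tangent spaces at monomial ideals. The global form,
with explicit dependence on $M$ and $d$, is proved here. The parity count in
Section~\ref{sec:general} is of the kind used in M\"oller's lower bound for
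cubature with symmetric weights \cite{Moller}.

\subsection{Setting and conventions}

Let $K(x,y)=\exp(-\|x-y\|^2/2\ell^2)$ on $\R^d$, with reproducing kernel Hilbert
space $\Hcal$ and translates $K_z=K(\cdot,z)$. Unless stated otherwise, $d\ge2$
and $M\ge1$. The data distribution $\mu$ is a probability measure that is
invariant under $x\mapsto-x$ and satisfies $\int e^{c\|x\|^2}d\mu<\infty$ for
some $c>0$. We write $V_s$ for the span of $s$ leading eigenvectors of
$\mathcal C=\int K_x\otimes K_x\,d\mu(x)$, and $Q=Q_s$ for its orthogonal
projector. For an $s$-dimensional subspace $U$ with projector $\Pi$, set
\[
F(U)=s-\tr(\Pi Q)=\tfrac12\|\Pi-Q\|_{HS}^2 .
\]
A \emph{configuration} $Z$ consists of $s$ distinct points of $\R^d$. Its
\emph{landmark space} is $U_Z=\Span\{K_z:z\in Z\}$, and $F(Z)=F(U_Z)$ is the
functional of \cite{Schreiber} with as many landmarks as eigenfunctions. We do
not treat oversampling. The letters $c,C$ denote positive constants that may
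change from line to line and never depend on $Z$ or $\ell$ unless we say so.

\subsection{Fock space and invariant subspaces}

Let $\Fock$ be the real Hilbert space with reproducing kernel
$e_y(x)=e^{x\cdot y}$. The monomials form an orthogonal basis, with
$\|x^\beta\|^2=\beta!$. Put $\eps=1/\ell$. The map
$f\mapsto e^{\|x\|^2/2}f(\ell x)$ is unitary from $\Hcal$ onto $\Fock$ and sends
$K_z$ to $e^{-\eps^2\|z\|^2/2}e_{\eps z}$. From now on we work in $\Fock$.

Let $H_n$ be the homogeneous polynomials of degree $n$, with projector $P_n$, and
let $\Harm_n\subset H_n$ be the harmonic ones, with projector $R_n$. We write
$\Pol_M=H_0\oplus\dots\oplus H_M$, with projector $P_{\le M}$. The adjoint of
$a_i=\partial/\partial x_i$ is multiplication by $x_i$. With $\Num=\sum_nnP_n$,
\begin{equation}\label{eq:ccr}
\sum_ia_i^*a_i=\Num,\qquad \sum_ia_ia_i^*=\Num+d .
\end{equation}
Our operator norm estimates combine \eqref{eq:ccr} with
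\begin{equation}\label{eq:cs}
\Big\|\sum_iX_iSY_i\Big\|\le\Big\|\sum_iX_iX_i^*\Big\|^{1/2}\|S\|\,
\Big\|\sum_iY_i^*Y_i\Big\|^{1/2}.
\end{equation}
For example, the Laplacian $\Delta=\sum_ia_i^2$ satisfies
$\|\Delta P_{\le n}\|\le\sqrt{n(n+d-2)}$.

Call a finite-dimensional subspace \emph{invariant} if it is preserved by every
$a_i$. Landmark spaces are invariant. So are the \emph{Taylor space} $\Pol_M$,
which corresponds to $\Span\{\partial_z^\beta K_z|_{z=0}:|\beta|\le M\}$, and the
\emph{harmonic Taylor space} $\Harm_{\le M}=\Harm_0\oplus\dots\oplus\Harm_M$.

Let $\Tay\subset\Pol_M$ be an invariant space spanned by homogeneous polynomials,
with dimension $s$ and projector $\Pi_0$. For another invariant space $U$ of
dimension $s$, with projector $\Pi$, put
\[
\delta=\delta(U)=s-\tr(\Pi\Pi_0)=\|\Pi^\perp\Pi_0\|_{HS}^2
=\|\Pi_0^\perp\Pi\|_{HS}^2 .
\]
The diagonal blocks of $\Pi-\Pi_0$ relative to $\Tay\oplus\Tay^\perp$ are
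semidefinite, with traces $-\delta$ and $\delta$. Hence, for every bounded
self-adjoint $E$,
\begin{equation}\label{eq:blocks}
\big|\tr\big(E(\Pi-\Pi_0)\big)\big|\le2\|E\|\,\delta
+2\big|\tr(\Pi\,\Pi_0E\Pi_0^\perp)\big| .
\end{equation}
We shall apply this to the identity
\begin{equation}\label{eq:difference}
F(U)-F(\Tay)=\delta-\tr\big((Q-\Pi_0)(\Pi-\Pi_0)\big).
\end{equation}

If $\delta\le\frac12$, then $U=\{p+\Gamma p:p\in\Tay\}$ for a map
$\Gamma:\Tay\to\Tay^\perp$ with $\delta\le\|\Gamma\|_{HS}^2\le2\delta$, and
\begin{equation}\label{eq:graph}
\Pi=\Pi_0+\Gamma+\Gamma^*+\Gamma\Gamma^*-\Gamma^*\Gamma+O(\|\Gamma\|^3).
\end{equation}
We write $\Gamma_k$ for the part of $\Gamma$ that raises the degree by $k$. On
$U_Z$ the Laplacian has eigenvalues $\eps^2\|z_j\|^2$, and it is similar to
$\Pi_0\Delta(I+\Gamma)$ on $\Tay$. Since $\Delta$ is nilpotent on $\Tay$, taking
traces gives
\begin{equation}\label{eq:moment}
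\eps^2\sum_j\|z_j\|^2=\tr(\Delta_0\Gamma)=\tr(\Pi\Delta_0)+O(\delta^{3/2}),
\qquad \Delta_0:=\Pi_0\Delta\Pi_0^\perp .
\end{equation}

\section{Rigidity of the Taylor Space}\label{sec:rigidity}

For an arbitrary subspace, the off-diagonal term in \eqref{eq:blocks} can be of
order $\sqrt\delta$. We show that for an invariant subspace the terms of interest
are of order $\delta$. The method is to write them as sums of commutators with
the $a_i$.

Call $Y=(Y_1,\dots,Y_d)$ \emph{admissible of order} $L\ge M$ if each operator
$Y_i$ has range in $\Tay$, vanishes on $\Tay$, and satisfies $Y_i=Y_iP_{\le L}$.
Put
\[
[Y,a]=\sum_i(Y_ia_i-a_iY_i),\qquad |Y|=\Big\|\sum_iY_i^*Y_i\Big\|^{1/2}.
\]
The Laplacian preserves $\Tay$ and commutes with each $a_i$. So $\Delta Y$ and
$Y\Delta$ are admissible of order $L+2$, and
\begin{equation}\label{eq:module}
[\Delta Y,a]=\Delta[Y,a],\qquad [Y\Delta,a]=[Y,a]\Delta .
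\end{equation}

\begin{lemma}[Commutator bound]\label{lem:comm}
If $Y$ is admissible of order $L$, then every invariant $U$ of dimension $s$
satisfies
\[
\big|\tr(\Pi[Y,a])\big|\le\Big(\sqrt{L+1}\,|Y|
+\Big\|\sum_ia_iY_i\Big\|\Big)\,\delta .
\]
\end{lemma}

\begin{proof}
Let $\Pi'$ be the projector onto the truncated space $P_{\le L}U$. Truncation
fixes $\Tay$ and does not increase distances, so every $p\in\Tay$ is at least as
close to $P_{\le L}U$ as to $U$. Therefore
\[
\|\Pi_0^\perp\Pi'\|_{HS}^2\le s-\tr(\Pi_0\Pi')\le\delta .
\]
On $U$ we have $\Pi'=P_{\le L}$, and hence $Y_i=Y_i\Pi'$. Since $a_iU\subset U$,
\[
\tr(\Pi[Y,a])=\sum_i\tr(Y_i\Pi'a_i\Pi)-\sum_i\tr(a_iY_i\Pi'\Pi).
\]
Substitute $\Pi=I-\Pi^\perp$. The terms containing $I$ cancel by cyclicity of the
trace. Both $Y_i$ and $a_iY_i$ have range in $\Tay$, so what remains is
\[
-\sum_i\tr\big(Y_i\,\Pi_0^\perp\Pi'\;P_{\le L}a_i\,\Pi^\perp\Pi_0\big)
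+\tr\Big(\Big(\sum_ia_iY_i\Big)\Pi_0^\perp\Pi'\;\Pi^\perp\Pi_0\Big).
\]
Now apply Cauchy--Schwarz in the Hilbert--Schmidt norm, using
$\sum_i\|P_{\le L}a_if\|^2\le(L+1)\|f\|^2$.
\end{proof}

\subsection{The full Taylor space}

For $\Tay=\Pol_M$ the constants are expressed through
\[
\omega=\frac{M+d-1}{d-1},\qquad \gamma=\sqrt{M(M+d)} .
\]

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\Tay=\Pol_M$, and let $S=P_nSP_{n+k}$ with $n\le M<n+k$ and $k\ge2$. There
is an absolute constant $C_0$ such that every invariant $U$ of dimension
$s=\dim\Pol_M$ satisfies
\[
\boxed{\ |\tr(\Pi S)|\le C_0^k\,\omega\gamma\,\|S\|\,\delta .\ }
\]
\end{proposition}

\begin{proof}
Suppose first that $n=M$. For an operator $u:H_{M+k}\to H_M$ define
\[
v=\frac1{M+d-1}\sum_ja_jua_j^*,\qquad Y_i=ua_i^*-a_i^*v .
\]
Each $Y_i$ maps $H_{M+k-1}$ to $H_M$, so $Y$ is admissible because $k\ge2$. By
\eqref{eq:ccr},
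\[
\sum_ia_iY_i=0,\qquad [Y,a]=(M+k)u-\sum_ia_i^*va_i .
\]
Two applications of \eqref{eq:cs} give
\[
\|v\|\le\sqrt{\frac{M+k+d-1}{M+d-1}}\,\|u\|,\qquad
\Big\|\sum_ia_i^*va_i\Big\|\le\sqrt{M(M+k)}\,\|v\|\le\theta(M+k)\|u\|,
\]
where
\[
\theta^2=\frac{M(M+k+d-1)}{(M+k)(M+d-1)}=1-\frac{k}{(M+k)\omega}<1 .
\]
This strict inequality is where $d\ge2$ is essential. We have
$(M+k)(1-\theta)\ge k/2\omega\ge1/\omega$, so a Neumann series solves $[Y,a]=S$
with $\|u\|\le\omega\|S\|$. Then $|Y|\le2\sqrt{M+k+d}\,\omega\|S\|$, and
Lemma~\ref{lem:comm} gives
\[
|\tr(\Pi S)|\le2\sqrt{(M+k)(M+k+d)}\,\omega\|S\|\delta
\le2(k+1)\,\omega\gamma\|S\|\delta .
\]

If $n<M$, take the admissible tuple $Y_i=-a_i^*S/(n+d)$. It satisfies
$\sum_ia_iY_i=-S$ and $|Y|\le\|S\|$, and
\[
S=[Y,a]+S',\qquad S'=\frac1{n+d}\sum_ia_i^*Sa_i:\ H_{n+k+1}\to H_{n+1}.
\]
The commutator contributes at most $2\sqrt{M+k}\,\|S\|\delta$, and \eqref{eq:cs}
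gives $\|S'\|\le(1+k/(n+1))^{1/2}\|S\|$. After $M-n<k$ such steps we reach the
first case. Along the way the norm grows by a factor of at most
$\prod_{j=1}^k(1+k/j)^{1/2}\le2^k$. Adding the contributions proves the bound.
\end{proof}

For the Laplacian we need a precise constant. Put
\begin{equation}\label{eq:Ysharp}
Y_i=\frac{(2M+d-1)a_i-2a_i^*\Delta}{d-1}\,P_{M+1}.
\end{equation}
By \eqref{eq:ccr}, $\sum_iY_ia_i=\Delta P_{M+2}$ and
$\sum_ia_iY_i=-\Delta P_{M+1}$, so $[Y,a]=\Delta_0$. On $H_{M+1}$ the same
relations give
\[
(d-1)^2\sum_iY_i^*Y_i=(2M+d-1)^2(M+1)-4M\Delta^*\Delta .
\]
Hence $|Y|\le(2M+d-1)\sqrt{M+1}/(d-1)$, and Lemma~\ref{lem:comm} yields
\begin{equation}\label{eq:kappa}
|\tr(\Pi\Delta_0)|\le\kappa\,\delta,\qquad
\kappa=\frac{(2M+d-1)(M+2)}{d-1}+2\gamma .
\end{equation}

\subsection{The harmonic Taylor space}

For data on a sphere only rotation-invariant operators occur.

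\begin{proposition}[Harmonic rigidity]\label{prop:harm}
Let $\Tay=\Harm_{\le M}$. There is $C=C(M,d)$ such that every invariant $U$ of
dimension $\dim\Tay$ satisfies $|\tr(\Pi R_n\Delta^j)|\le C^jj!\,\delta$ for all
$n\le M$ and $j\ge1$.
\end{proposition}

\begin{proof}
We first show, by descending induction on $n$, that $R_n\Delta=[Y,a]$ for an
admissible $Y$ of order $M+1$. For $h\in\Harm_M$ the harmonic part of $x_ih$ is
$x_ih-\|x\|^2a_ih/(2M+d-2)$. Multiplying by $x_i$, summing, and taking adjoints
gives
\[
\sum_ia_iR_{M+1}a_i=\frac{M+d-2}{2M+d-2}\,R_M\Delta .
\]
The left side equals $[Y,a]$ for $Y_i=a_iR_{M+1}$, because $\Delta R_{M+1}=0$.
This settles $n=M$. For $n<M$ take $Y_i=R_{n+1}a_i^*\Delta$. The operator
$\sum_ia_iR_{n+1}a_i^*$ is nonzero, positive semidefinite and $O(d)$-invariant,
with range in the irreducible space $\Harm_n$. It therefore equals $c_nR_n$ with
$c_n>0$, and
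\[
[Y,a]=(n+1)R_{n+1}\Delta-c_nR_n\Delta .
\]
This completes the induction. By \eqref{eq:module},
$R_n\Delta^j=[Y\Delta^{j-1},a]$ whenever $R_n\Delta=[Y,a]$. The tuple
$Y\Delta^{j-1}$ has order $M+2j-1$, and
$\|\Delta^{j-1}P_{\le M+2j-1}\|\le C^jj!$. Apply Lemma~\ref{lem:comm}.
\end{proof}

\section{Total Collapse}\label{sec:collapse}

We first translate the distance $\delta$ into a statement about the points.

\begin{lemma}\label{lem:points}
Let $\Tay$ be $\Pol_M$ or $\Harm_{\le M}$. Then $\Tay$ is a limit of landmark
spaces, and there is $c=c(M,d)>0$ such that every configuration satisfies
\[
\delta(U_Z)\ge c\min\Big\{1,\ \ell^{-2}\sum_j\|z_j\|^2\Big\}>0 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda\subset\mathbb N_0^d$ be finite and closed under decreasing a
coordinate. The span of $\{e_{t\beta}:\beta\in\Lambda\}$ has the basis
\begin{equation}\label{eq:grid}
\prod_i\Big(\frac{e^{tx_i}-1}{t}\Big)^{\beta_i},\qquad\beta\in\Lambda,
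\end{equation}
which converges to $\{x^\beta\}$ as $t\to0$. This covers $\Pol_M$.

The restrictions of $\Pol_M$ to $\Sph^{d-1}$ form a space of dimension
$\dim\Harm_{\le M}$. Choose unisolvent points $y_j$ for it. Given
$h\in\Harm_n$ with $n\le M$, choose weights such that $\sum_jw_jp(y_j)$ is the
spherical mean of $ph$ for all $p\in\Pol_M$. As $t\to0$, the function
$t^{-n}\sum_jw_je_{ty_j}$ tends to the spherical mean over $y$ of
$(x\cdot y)^nh(y)/n!$, which is a nonzero multiple of $h$. This covers
$\Harm_{\le M}$.

The inequality is trivial for $\delta>\frac12$. Otherwise it follows from
\eqref{eq:moment} and the bound $|\tr(\Pi\Delta_0)|\le C\delta$. That bound is
\eqref{eq:kappa} for $\Pol_M$. For $\Harm_{\le M}$ it is
Proposition~\ref{prop:harm}, since there $\Delta_0=\sum_{n\le M}R_n\Delta$.
\end{proof}

We say that the landmarks \emph{collapse onto} $\Tay$ at the bandwidth $\ell$ if
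there is $c_\ell>0$ such that $F(Z)\ge F(\Tay)+c_\ell\,\delta(U_Z)$ for all $Z$.
By Lemma~\ref{lem:points}, collapse implies that $\inf_ZF(Z)=F(\Tay)$, that the
infimum is not attained, and that all landmarks converge to the origin along
every minimizing sequence. These conclusions persist if the landmarks are
confined to any neighborhood of the origin, such as a ball or a cube that carries
the data.

\begin{theorem}[Total collapse]\label{thm:collapse}
Let $d\ge2$ and $M\ge1$, and assume one of the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item No nonzero polynomial of degree at most $M$ vanishes on
$\operatorname{supp}\mu$, and $\Tay=\Pol_M$.
\item The measure $\mu$ is uniform on $\Sph^{d-1}$, and $\Tay=\Harm_{\le M}$.
\end{enumerate}
Let $s=\dim\Tay$. There is $\ell_0<\infty$ such that the landmarks collapse onto
$\Tay$ at every $\ell\ge\ell_0$. More precisely, for all such $\ell$ and all $Z$,
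\[
\boxed{\ F(Z)-\inf F\ \ge\ \tfrac12\,\delta(U_Z)\ \ge\
c\min\Big\{1,\ \ell^{-2}\sum_j\|z_j\|^2\Big\}.\ }
\]
\end{theorem}

\begin{proof}
In both cases $\|Q-\Pi_0\|=O(\eps^2)$ by Appendix~\ref{app:eigen}. In view of
\eqref{eq:blocks}, \eqref{eq:difference} and Lemma~\ref{lem:points}, it suffices
to show that $|\tr(\Pi\,\Pi_0Q\Pi_0^\perp)|\le C\eps\,\delta$ for small $\eps$.

In case (i), $Q$ commutes with the parity operator $f(x)\mapsto f(-x)$. Thus
$\Pi_0Q\Pi_0^\perp$ is the sum of the blocks $P_nQP_{n'}$ with $n\le M<n'$ and
$n'-n$ even, and in particular $n'-n\ge2$. Each block has norm at most
$C\eps^{n'-M}$ by Lemma~\ref{lem:flat}. Proposition~\ref{prop:rigid} bounds the
trace by $C\sum_{n'>M}C_0^{n'}\eps^{n'-M}\delta\le C\eps\,\delta$.

In case (ii), formula \eqref{eq:sphere} and Proposition~\ref{prop:harm} bound the
trace by $\sum_{j\ge1}(C\eps^2)^j\delta/j!$.
\end{proof}

\begin{remark}
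Since $\|Q-\Pi_0\|=O(\ell^{-2})$, we have $\inf F=O(\ell^{-4})$. By the theorem,
each fixed configuration has $F(Z)\ge c_Z\ell^{-2}$. Every fixed evenly spaced
set is thus worse than the optimum by an unbounded factor. This includes the
regular polygons and the tetrahedron of \cite{Schreiber}. There is no conflict
with the experiments in that paper, where the constraint $\|z_j\|=1$ keeps the
landmarks away from the center.
\end{remark}

An empirical measure is not symmetric, but the quadratic growth in
Theorem~\ref{thm:collapse} makes the conclusion stable.

\begin{corollary}[Data-driven eigenspaces]\label{cor:data}
Fix a bandwidth $\ell\ge\ell_0$ in Theorem~\ref{thm:collapse}, and let $F_N$ be
the objective for the empirical measure of $N$ independent samples from $\mu$. If
$F_N(Z)\le\inf F_N+1/N$, then $\max_j\|z_j\|=O(N^{-1/2})$ in probability.
\end{corollary}

\begin{proof}
The empirical covariance satisfies
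$\mathbb E\|\mathcal C_N-\mathcal C\|_{HS}^2\le1/N$, and the spectrum of
$\mathcal C$ has a gap at $s$ (Appendix~\ref{app:eigen}). By the Davis--Kahan
theorem \cite{DavisKahan}, the empirical eigenprojector is at Hilbert--Schmidt
distance $\xi=O(N^{-1/2})$ from $Q$, in probability. Since
$\inf F_N\le F_N(\Tay)$,
\[
1/N\ge F_N(Z)-F_N(\Tay)\ge\tfrac12\delta-\xi\sqrt{2\delta}.
\]
So $\delta=O(1/N)$ in probability, and Lemma~\ref{lem:points} applies.
\end{proof}

\section{The Critical Bandwidth}\label{sec:critical}

\begin{theorem}[Gaussian data]\label{thm:critical}
Let $\mu=N(0,\sigma^2I_d)$ and $s=\binom{M+d}{d}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $d=2$. There is an absolute constant $C$ such that the landmarks
collapse onto $\Pol_M$ at every $\ell\ge(2\sqrt s+C)\sigma$, while
$\inf F<F(\Pol_M)$ at every $\ell\le(2\sqrt s-C)\sigma$.
\item Fix $d\ge2$. The landmarks collapse onto $\Pol_M$ at every
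\[
\ell\ge\Big(\frac{\sqrt2\,M}{\sqrt{d-1}}+C_d\Big)\sigma .
\]
For each fixed $0<\theta<1$ and all large $M$, we have $\inf F<F(\Pol_M)$ at
$\ell=\theta M\sigma/\sqrt{d-1}$.
\item If $M\le d$, the landmarks collapse onto $\Pol_M$ at every
$\ell\ge C(Md)^{1/3}\sigma$, with an absolute constant $C$.
\end{enumerate}
\end{theorem}

The median distance between two samples is asymptotic to $\sigma\sqrt{2d}$. By
(iii), this common choice of bandwidth produces collapse whenever
$M\le c\sqrt d$.

\subsection{Expansion of the eigenprojector}

Take $\Tay=\Pol_M$. By Appendix~\ref{app:gauss},
\begin{equation}\label{eq:squeeze}
Q=e^{rG}\Pi_0e^{-rG},\qquad G=\tfrac12(\Delta^*-\Delta),\qquad
r=\tfrac14\log\Big(1+\frac{4\sigma^2}{\ell^2}\Big)\le\frac{\sigma^2}{\ell^2}.
\end{equation}

\begin{proposition}\label{prop:expand}
There are absolute constants $c,C$ such that, if $\gamma r\le c$, every invariant
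$U$ of dimension $s$ satisfies
\[
\big|F(U)-F(\Pol_M)-\delta+r\tr(\Pi\Delta_0)\big|\le\eta\,\delta,\qquad
\eta=C\omega\gamma^2r^2(1+\gamma^2r).
\]
\end{proposition}

\begin{proof}
Put $D_0=\Pi_0$ and $D_j=GD_{j-1}-D_{j-1}G$. The operator $D_j$ is self-adjoint,
is supported on $\Pol_{M+2j}$, and changes degrees by even amounts of size at
most $2j$. Moreover
\[
\|GP_{\le M+2j-2}\|\le\|\Delta P_{\le M+2j}\|\le3j\gamma,
\qquad\text{so}\qquad\|D_j\|\le j!\,(6\gamma)^j .
\]
The matrix entries of $Q$ are real analytic in $r$. Hence $Q=\sum_jr^jD_j/j!$ in
norm when $6\gamma r<1$. We insert this series into \eqref{eq:difference}.

Since $D_1=\frac12(\Delta_0+\Delta_0^*)$, we have
$\tr(D_1(\Pi-\Pi_0))=\tr(\Pi\Delta_0)$. For $j\ge2$ we use \eqref{eq:blocks},
whose first terms add up to at most $C\gamma^2r^2\delta$. It remains to bound the
off-diagonal terms. For $j=2$,
\[
\Pi_0D_2\Pi_0^\perp=\tfrac14(\Delta_0\Delta-\Delta\Delta_0)
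=\tfrac14[Y\Delta-\Delta Y,a]
\]
with $Y$ as in \eqref{eq:Ysharp}. By Lemma~\ref{lem:comm} its trace against $\Pi$
is at most $C(M\omega\gamma+\gamma^2)\delta\le C\omega\gamma^2\delta$ in absolute
value. For $j\ge3$, the operator $\Pi_0D_j\Pi_0^\perp$ has at most $4j^2$ nonzero
blocks, each covered by Proposition~\ref{prop:rigid} with $k\le2j$. These terms
contribute at most
\[
2\omega\gamma\sum_{j\ge3}4j^2(6C_0^2\gamma r)^j\,\delta
\le C\omega\gamma^4r^3\,\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the collapse statements in Theorem~\ref{thm:critical}]
By Proposition~\ref{prop:expand} and \eqref{eq:kappa}, collapse holds when
$\gamma r\le c$ and $r\kappa+\eta<1$. For fixed $d$ and $r\le(d-1)/M^2$ we have
$\eta=O_d(Mr)$, so
\[
r\kappa+\eta\le r\Big(\frac{2M^2}{d-1}+O_d(M)\Big).
\]
Both conditions thus hold in (ii) once $C_d$ is large. The case $d=2$ gives the
first half of (i), because $\sqrt2M=2\sqrt s+O(1)$. If $M\le d$, then
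$\omega\le3$, $\kappa\le C\gamma$ and $\gamma^2\le2Md$. Both conditions then hold
for $r\le c(Md)^{-2/3}$, which proves (iii).
\end{proof}

\subsection{Separating the landmarks}

Suppose that $U$ is spanned by the representers of interpolation conditions that
are unisolvent for $\Pol_M$, and let $\mathcal I:\Pol_M^\perp\to\Pol_M$ be the
interpolation operator. Then $U^\perp=\{f-\mathcal If\}$, so $U$ is the graph of
$\Gamma=\mathcal I^*$. Multiplying the nodes by $t$ gives a space $U_t$ with
graph map $\sum_{k\ge1}t^k\Gamma_k$. We take $t$ small. In this subsection nodes
are written in the units of $\Fock$, that is, as $y=\eps z$.

\begin{proof}[Proof of the second half of Theorem~\ref{thm:critical}(ii)]
Use the triangular grid of nodes $(t_{1,\beta_1},\dots,t_{d,\beta_d})$,
$|\beta|\le M$, where each sequence $(t_{i,n})_n$ has distinct terms. It is
unisolvent for $\Pol_M$. By \eqref{eq:moment} and
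Proposition~\ref{prop:expand},
\begin{equation}\label{eq:trial}
F(U_t)-F(\Pol_M)\le t^2\Big((1+\eta)\|\Gamma_1\|_{HS}^2-r\sum_j\|y_j\|^2\Big)
+O(t^3).
\end{equation}
For $|\beta|=M+1$ we have
$x^\beta-\mathcal Ix^\beta=\prod_i\prod_{n<\beta_i}(x_i-t_{i,n})$. Both sums in
\eqref{eq:trial} are therefore polynomials in the $t_{i,n}$, and by continuity we
may test the sign on sequences with repeated terms. Take $t_{i,n}=0$ for $i\ge2$
and write $S_n=\sum_{k<n}t_{1,k}$. Then
\[
\|\Gamma_1\|_{HS}^2=\sum_{n=1}^{M+1}\binom{M-n+d-1}{d-2}\frac{S_n^2}{n},\qquad
\sum_j\|y_j\|^2=\sum_{n=0}^{M}\binom{M-n+d-1}{d-1}(S_{n+1}-S_n)^2 .
\]
Choose $S_n=(-1)^n$ for $|n-M/2|\le\sqrt M$ and $S_n=0$ otherwise. The ratio of
the second sum to the first is $(1+o(1))M^2/(d-1)$. At the stated bandwidth,
$r\sim(d-1)/(\theta M)^2$ and $\eta\to0$. So the coefficient of $t^2$ in
\eqref{eq:trial} is negative for large $M$.
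\end{proof}

In the plane a better perturbation is available, and it can be analyzed at every
bandwidth.

\begin{proof}[Proof of the second half of Theorem~\ref{thm:critical}(i)]
Let $U_t$ be spanned by $\Pol_{M-2}$ and the functions $e_{ty}$, where $y$ runs
over the $(2M+1)$-th roots of unity in $\R^2=\mathbb C$. By \eqref{eq:grid} it is
a limit of landmark spaces, so it suffices to show that $F(U_t)<F(\Pol_M)$ for
small $t$. The conditions are unisolvent, because $H_{M-1}\oplus H_M$ restricts
bijectively to the trigonometric polynomials of degree at most $M$.

We complexify and put $w=x_1+ix_2$, so that $\|w^n\|^2=2^nn!$. At $t=1$,
\begin{equation}\label{eq:polygon}
\mathcal I(\|x\|^2p)=p\quad(p\in H_{M-1}\oplus H_M),\qquad
\mathcal Iw^{M+1}=\bar w^M,\qquad\mathcal I\bar w^{M+1}=w^M .
\end{equation}
In particular $\Gamma_1^*\Gamma_1=R_M/(2M+2)$. By \eqref{eq:graph}, parity, and
$\tr(Q\Gamma_1\Gamma_1^*)\ge0$,
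\begin{equation}\label{eq:second}
F(\Pol_M)-F(U_t)\ge t^2\Big(2\tr(Q\Gamma_2)-\frac{\tr(QR_M)}{2M+2}\Big)+O(t^3).
\end{equation}

For $j\in\mathbb Z$ and $n\ge0$, let $u_{j,n}$ be the normalization of
$\|x\|^{2n}w^j$, with $\bar w^{|j|}$ in place of $w^j$ when $j<0$. These vectors
form an orthonormal basis, and
\[
\tfrac12\Delta^*u_{j,n}=b_{j,n}u_{j,n+1},\qquad b_{j,n}^2=(n+1)(n+1+|j|).
\]
The operators $G$, $\Pi_0$ and $Q$ preserve the closed span of each chain
$(u_{j,n})_{n\ge0}$. For $|j|\le M$, the last vector of the chain that lies in
$\Pol_M$ has index $n_j=\lfloor(M-|j|)/2\rfloor$. Put $b_j=b_{j,n_j}$ and
$q_j=\langle Qu_{j,n_j},u_{j,n_j+1}\rangle$. By \eqref{eq:polygon},
$\mathcal Iu_{j,n_j+1}=u_{j,n_j}/2b_j$, and hence
\[
2\tr(Q\Gamma_2)=\Sigma:=\sum_{|j|\le M}\frac{q_j}{b_j}.
\]
Let $B=\tanh r$. On the chains $j=\pm M$, the range of $Q$ is spanned by
$e^{B\|x\|^2/2}u_{j,0}$, whose squared norm is $(1-B^2)^{-M-1}$. Therefore
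\begin{equation}\label{eq:ends}
\tr(QR_M)=2(1-B^2)^{M+1},\qquad q_{\pm M}/b_{\pm M}=B(1-B^2)^{M+1}.
\end{equation}
By \eqref{eq:second} it remains to prove that $\Sigma>(1-B^2)^{M+1}/(M+1)$.

We claim that for all $r>0$ and $|j|\le M$,
\begin{equation}\label{eq:bond}
q_j/b_j\ge r\max\{0,\,1-32rb_j\}.
\end{equation}
On the $j$-th chain, $Q$ projects onto the $n_j+1$ lowest eigenvectors of the
tridiagonal operator
\[
\Num'=e^{rG}(\Num+1)e^{-rG}
=\cosh(2r)(\Num+1)-\tfrac12\sinh(2r)(\Delta+\Delta^*).
\]
Let $D$ change the sign of $u_{j,n}$ for $n>n_j$. Conjugation by $D$ alters only
one pair of entries of $\Num'$. Ky Fan's principle \cite{KyFan} on this chain
gives
\[
0\le\tr(\Num'DQD)-\tr(\Num'Q)=4\sinh(2r)\,b_jq_j ,
\]
so $q_j\ge0$. Next, $b_{j,n_j+k-1}\le kb_j$, so the iterated commutator $D_k$ of
Proposition~\ref{prop:expand} has norm at most $k!(4b_j)^k$ on this chain. For
$rb_j\le\frac18$ we obtain
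$q_j\ge rb_j-\sum_{k\ge2}(4rb_j)^k\ge rb_j(1-32rb_j)$. This proves
\eqref{eq:bond}.

By enlarging $C$ in the theorem, we may assume that $M$ is large and that
$r\ge(1+C'/M)/2M^2$, where $C'$ is any prescribed constant. If $r\ge1/M$, then
$2B>1/(M+1)$, and the two terms in \eqref{eq:ends} suffice, the others being
nonnegative. Let $r<1/M$. Since $b_j^2\le(M-|j|+1)(M+1)$, a fixed positive
fraction of the indices satisfy $32rb_j\le\frac12$. Thus $\Sigma\ge cMr$, which
exceeds $1/(M+1)$ when $r\ge C_1/M^2$ for an absolute constant $C_1$. Finally, if
$r<C_1/M^2$, then \eqref{eq:bond} gives $\Sigma\ge(2M+1)r(1-64C_1/M)$. This
exceeds $1/(M+1)$ when $C'$ and $M$ are large enough.
\end{proof}

\begin{remark}
The theorem does not identify the minimizers below the transition. For $d\ge3$ we
also do not know the asymptotic constant, which (ii) determines only within a
factor $\sqrt2$.
\end{remark}

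\section{An Arbitrary Number of Landmarks}\label{sec:general}

List the monomials in $d$ variables by increasing degree. Let $\iota=\iota(s)$ be
the number of monomials of even degree among the first $s$, minus the number of
those of odd degree.

\begin{theorem}[Parity forces a cluster]\label{thm:general}
Let $s\ge2$, and suppose that no nonzero polynomial vanishes on
$\operatorname{supp}\mu$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $\inf F=O(\ell^{-4})$ as $\ell\to\infty$ if $d=2$. The same holds
for every $d$ if $\mu$ is a product of measures on $\R$ and $V_s$ is spanned by
product eigenfunctions.
\item Let $d\ge2$. If $F(Z_\ell)=O(\ell^{-4})$, then $Z_\ell$ stays bounded as
$\ell\to\infty$. Every subsequential limit, counted with multiplicity, is
centrally symmetric and contains the origin at least $c_d|\iota|^{d/(d-1)}$
times. For $d=2$ it contains the origin at least $\iota(2\iota-1)$ times.
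\item If $d=2$ and $\iota\notin\{0,1\}$, then for all large $\ell$ the infimum of
$F$ is not attained.
\end{enumerate}
\end{theorem}

As $s$ runs through $\dim\Pol_{M-1}<s\le\dim\Pol_M$, the index $\iota$ runs
through $\dim H_M\asymp s^{(d-1)/d}$ consecutive integers. So the cluster in (ii)
has size comparable to $s$ for typical $s$. In the plane, write
$s=\dim\Pol_{M-1}+\rho M$. Then $\iota(2\iota-1)/s=(2\rho-1)^2+O(1/M)$, and the
mean of $(2\rho-1)^2$ over $[0,1]$ is $\frac13$. Part (iii) excludes at most two
values of $s$ for each $M$.

\begin{proof}
Choose $M$ with $\dim\Pol_{M-1}<s\le\dim\Pol_M$, and apply Lemma~\ref{lem:flat}
to $M-1$ and to $M$. The difference of the two eigenprojectors commutes with
parity and equals $P_M+O(\eps^2)$, so parity acts on its range as $(-1)^M$. It
follows that $Q_s$ commutes with parity, however ties are resolved, and that
\begin{equation}\label{eq:W}
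Q_s=\Pi_0+O(\eps^2),\qquad\Tay=\Pol_{M-1}\oplus W,
\end{equation}
for some subspace $W\subset H_M$ that may depend on $\eps$. Each such $\Tay$ is
invariant, and parity has trace $\iota$ on it. These spaces form a compact
family, so the constants below are uniform in $W$.

\smallskip\noindent\emph{Proof of (i).}
It suffices to have \eqref{eq:W} with a space $\Tay$ that is a limit of landmark
spaces. For a product measure, Lemma~\ref{lem:flat} in dimension one allows us to
take $W$ spanned by monomials, and \eqref{eq:grid} applies.

For $d=2$ every such $\Tay$ is a limit; compare \cite{deBoorShekhtman} for complex
nodes. To obtain real nodes, consider the commuting nilpotent operators
$A_i=a_i|_\Tay$. Suppose $A_1$ has $n_k$ Jordan blocks of size $k$. Its
centralizer maps onto $\prod_k\R^{n_k\times n_k}$ with nilpotent kernel. We can
therefore perturb $A_2$ within the centralizer so that its spectrum consists of
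$\sum_kn_k$ distinct real numbers. On each generalized eigenspace of the new
$A_2$, the operator $A_1$ is then a single Jordan block, and $A_2$ is a real
polynomial in it. Perturb these blocks so that $A_1$ has $s$ distinct real
eigenvalues, and keep the polynomials. This gives commuting, real-diagonalizable
pairs $A'$ that converge to $a|_\Tay$. The functions
$x\mapsto(e^{x\cdot A'}p)(0)$, $p\in\Tay$, lie in the span of $s$ real
exponentials and converge to $p$ in $\Fock$.

\smallskip\noindent\emph{Proof of (ii).}
By \eqref{eq:W}, $U_{Z_\ell}$ is the graph of
$\Gamma=\sum_{k\ge0}\Gamma_k=O(\eps^2)$. Its invariance means that
$a_i(I+\Gamma)=(I+\Gamma)A_i$ on $\Tay$, where
\begin{equation}\label{eq:riccati}
A_i=a_i+\Pi_0a_i\Gamma,\qquad
\Pi_0^\perp a_i\Gamma-\Gamma a_i=\Gamma\Pi_0a_i\Gamma .
\end{equation}
For $k\ge3$ the linear map
$\Gamma_k\mapsto(\Pi_0^\perp a_i\Gamma_k-\Gamma_ka_i)_i$ is injective. To see
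this, let $\Gamma_k$ lie in its kernel and put $n=M-1+k$. On $H_{M-1}\oplus W$ we
then have $a_i\Gamma_k=\Gamma_ka_i$, because the left side has degree greater
than $M$. So $\Gamma_k(v\cdot x)^{M-1}$ is constant in the directions orthogonal
to $v$, and equals $c(v)(v\cdot x)^n$. Take $v=(1,t,0,\dots,0)$ in any
orthonormal frame. The coefficients of $x_1^n$ and $x_2^n$ show that both $c(v)$
and $t^nc(v)$ are polynomials in $t$ of degree at most $M-1$. Hence $c=0$, and
$\Gamma_k$ vanishes on $H_{M-1}$. It vanishes in lower degrees because
$\Gamma_ka_i=\Pi_0^\perp a_i\Gamma_k$, and on $W$ because there
$a_i\Gamma_k=\Gamma_ka_i=0$.

Sorting \eqref{eq:riccati} by degree now gives
$\|\Gamma_k\|\le C\sum_{j=0}^k\|\Gamma_j\|\|\Gamma_{k-j}\|$ for $3\le k\le M+1$.
The terms $j=0$ and $j=k$ can be absorbed on the left, and induction yields
\[
\|\Gamma_k\|=O(\eps^{2\lceil k/2\rceil}),\qquad1\le k\le M+1 .
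\]
The landmarks are the joint eigenvalues of the commuting operators
\[
\eps^{-1}\eps^{-\Num}A_i\,\eps^{\Num}
=a_i+\sum_{k=0}^{M+1}\eps^{-k}\Pi_0a_i\Gamma_k .
\]
These operators are bounded, so the landmarks are bounded. The terms with $k=0$
and with odd $k$ tend to zero. Pass to a subsequence along which $W$ and the
operators converge. The limits $X_i$ commute with one another and anticommute
with parity, so their joint spectrum is centrally symmetric. Parity exchanges the
generalized eigenspaces at $z$ and $-z$. It therefore has trace $\iota$ on the
generalized eigenspace at the origin, whose dimension $\nu$ is the multiplicity
we must bound.

The map $p\mapsto(e^{x\cdot X}p)(0)$ intertwines $X_i$ with $a_i$ and commutes
with parity. It preserves the lowest homogeneous part of $p$, since $X_i-a_i$
raises degrees, and so it is injective. It carries the generalized eigenspace at
the origin onto an invariant space $U_0$ of polynomials, of dimension $\nu$, on
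which parity has trace $\iota$.

Let $d=2$. The leading monomials of the elements of $U_0$ form a Young diagram
with $\nu$ boxes, in which the even boxes outnumber the odd ones by $\iota$.
Removing dominoes from the boundary preserves this difference and ends at a
staircase. The staircase with difference $\iota$ has $\iota(2\iota-1)$ boxes.

For general $d$, complexify, and let $E_v$ be the projector onto the kernel of
$v\cdot a$ for a unit vector $v\in\mathbb C^d$. This operator exchanges the even
and odd parts of $U_0$, so its kernel in $U_0$ has dimension at least $|\iota|$.
Thus $|\iota|\le\tr(\Pi_{U_0}E_v)$. Each $H_n$ is irreducible under the unitary
group, so the average of $E_v$ over $v$ is $(d-1)(\Num+d-1)^{-1}$. The $\nu$
largest eigenvalues of this operator add up to at most $C_d\nu^{1-1/d}$. Hence
$|\iota|\le C_d\nu^{1-1/d}$.

\smallskip\noindent\emph{Proof of (iii).}
Let $\mathcal X$ be the set of projectors onto invariant spaces of dimension $s$.
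The invariant graphs over $\Tay$ are the orthogonal complements of the ideals of
$\R[x_1,x_2]$ that are complementary to $\Tay$, and the $A_i^*$ are the
multiplication matrices of the quotient. The pairs $(A_1,A_2)$ that occur are
thus the real points of an affine chart of the Hilbert scheme of $s$ points in
the plane. This scheme is smooth by Fogarty's theorem \cite{Fogarty}. The pair
depends smoothly on $\Gamma$ by \eqref{eq:riccati}, and conversely
$(p+\Gamma p)(x)=(e^{x\cdot A}p)(0)$. So near $\Pi_0$ the set $\mathcal X$ is a
smooth embedded submanifold of the Hilbert--Schmidt operators. The landmark
spaces form an open subset of it, since they are characterized by some
$v\cdot A$ having $s$ distinct real eigenvalues.

Suppose $Z$ is a minimizer. Then so is $-Z$. Let $\Pi_\pm$ be their projectors.
By (i) and \eqref{eq:W}, both are within $O(\eps^2)$ of $Q$ and of $\Pi_0$. By
minimality, $\Pi_\pm-Q$ is normal to $\mathcal X$ at $\Pi_\pm$. The chord
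$D=\Pi_+-\Pi_-$ has normal component $O(\|D\|_{HS}^2)$ at each end, so
\[
\|D\|_{HS}^2=\langle\Pi_+-Q,D\rangle-\langle\Pi_--Q,D\rangle
\le C\eps^2\|D\|_{HS}^2 .
\]
For small $\eps$ this forces $Z=-Z$. The trace of parity on $U_Z$ is then $1$ if
$0\in Z$ and $0$ otherwise. It is also $\iota+O(\eps^2)$, a contradiction.
\end{proof}

\appendix

\section{The leading eigenspaces}\label{app:eigen}

Define $J:L^2(\mu)\to\Fock$ by
$Jg=\int g(y)e^{-\eps^2\|y\|^2/2}e_{\eps y}\,d\mu(y)$, so that
$\mathcal C=JJ^*$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
$\mathcal C$.

\subsection{Symmetric distributions}

\begin{lemma}\label{lem:flat}
Let $d\ge1$, $M\ge0$ and $s=\dim\Pol_M$, and suppose that no nonzero element of
$\Pol_M$ vanishes on $\operatorname{supp}\mu$. For small $\eps$ we have
$\lambda_s>\lambda_{s+1}$, the projector $Q$ commutes with parity, and
\[
\|P_{\ge n}Q\|\le C\eps^{n-M}\quad(n>M),\qquad\|Q-P_{\le M}\|\le C\eps^2,
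\]
with $C$ independent of $n$.
\end{lemma}

\begin{proof}
Choose the unit of length so that $\int e^{\|y\|^2}d\mu<\infty$; the lemma is
stated and used in these units. Since $e_{\eps y}=\eps^{\Num}e_y$, we have
$\|P_{\ge n}J\|\le C\eps^n$ for all $n$. As $\eps\to0$, the operator
$\eps^{-\Num}P_{\le M}J$ converges, and the limit maps onto $\Pol_M$ by the
hypothesis on $\mu$. So for each unit vector $p\in H_n$, $n\le M$, there is $g$
with $P_{\le M}Jg=p$ and $\|g\|\le C\eps^{-n}$. The min--max principle now gives
\[
\lambda_s\ge c\,\eps^{2M},\qquad\lambda_{s+1}\le C\eps^{2M+2}.
\]
Thus $Q$ is a spectral projector of $\mathcal C$, and it commutes with parity
because $\mathcal C$ does. The singular value decomposition of $J$ gives
$\|P_{\ge n}Q\|\le\lambda_s^{-1/2}\|P_{\ge n}J\|\le C\eps^{n-M}$. With $p$ and
$g$ as above,
\[
\|Q^\perp p\|\le\|Q^\perp Jg\|+\|P_{\ge M+1}Jg\|\le C\eps^{M+1-n}.
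\]
These two estimates show that the diagonal blocks of $Q-P_{\le M}$ are
$O(\eps^2)$. They show the same for the off-diagonal block, apart from
$P_{M+1}QP_M$, which vanishes by parity.
\end{proof}

\subsection{The sphere}

Let $\mu$ be uniform on $\Sph^{d-1}$. By the Funk--Hecke formula, the spherical
harmonics of degree $n$ are eigenfunctions of $J^*J$. The eigenvalue is a fixed
multiple of the Bessel function $I_{n+d/2-1}(\eps^2)$, which strictly decreases
in $n$. For $h\in\Harm_n$ the same formula shows that $Jh$ is a multiple of
\[
\sum_{j\ge0}\frac{(\eps^2/4)^j}{j!\,(n+d/2)_j}\,(\Delta^*)^jh,
\qquad\text{where}\quad\|(\Delta^*)^jh\|^2=4^jj!\,(n+d/2)_j\|h\|^2 .
\]
The terms with $j\ge1$ are orthogonal to all harmonic polynomials. For
$\Tay=\Harm_{\le M}$ it follows that $\|Q-\Pi_0\|=O(\eps^2)$ and
\begin{equation}\label{eq:sphere}
\Pi_0Q\Pi_0^\perp=\sum_{n\le M}\sum_{j\ge1}c_{nj}R_n\Delta^j,\qquad
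0\le c_{nj}\le\frac{\eps^{2j}}{(j!)^2}.
\end{equation}

\subsection{Gaussian data}\label{app:gauss}

Let $\mu=N(0,\sigma^2I_d)$, and define $B\in(0,1)$ by
$(1-B)^2/B=\ell^2/\sigma^2$. Equivalently, $B=\tanh r$ with $r$ as in
\eqref{eq:squeeze}. In the Hermite expansion of the kernel
\cite[Section~4.3.1]{RW}, the eigenvalue with multi-index $\beta$ is proportional
to $B^{|\beta|}$. Transported to $\Fock$, its eigenfunction is
$e^{B\|x\|^2/2}$ times a polynomial of degree $|\beta|$. Hence
$V_s=e^{B\|x\|^2/2}\Pol_M$ for $s=\dim\Pol_M$.

The skew-symmetric operator $G=\frac12(\Delta^*-\Delta)$ generates the squeezing
subgroup of the metaplectic representation \cite[Chapter~4]{Folland}. Polynomials
are analytic vectors for $G$, and
\[
e^{rG}a_ie^{-rG}=\cosh(r)\,a_i-\sinh(r)\,a_i^* .
\]
So $e^{rG}1$ is annihilated by every $a_i-Ba_i^*$, and is a multiple of
$e^{B\|x\|^2/2}$. Applying the adjoint relation up to $M$ times gives
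$e^{rG}\Pol_M=e^{B\|x\|^2/2}\Pol_M=V_s$, which is \eqref{eq:squeeze}.

\end{document}
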